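\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\wh}{\widehat}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Ri}{\mathsf{R}}

\title{Minimax and Margin-Free Off-Policy Evaluation\\in Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the worst-case value of a policy from logged transitions, when the deployed transition kernel may differ from the logged one by a bounded likelihood ratio. The orthogonal estimator of Bennett, Kallus, Oprescu, Sun and Wang (2024) is efficient for this problem under conditions that include a margin assumption and sup-norm rates $o(n^{-1/4})$ for the robust $Q$-function and a quantile function. We show that the bias behind these two conditions can be measured through the Bellman flow equation, and we give a closed-form correction for it. The corrected estimator retains the earlier guarantee. When transition densities are bounded, it also has the same normal limit under $L_2$ rates $o(n^{-1/3})$, with no margin assumption and no sup-norm rate. In that setting the uncorrected estimator needs parametric rates. We prove a matching lower bound, which determines the minimax risk with black-box nuisances up to constants, jointly in all nuisance errors, the margin constant and the density bound. Finally, if the $Q$-function and the quantile lie in a known class with critical radius $o(n^{-1/4})$, a second estimator needs only $L_2$ rates $o(n^{-1/4})$, and the density bound can be dropped as well.
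\end{abstract}

\section{Introduction}

A policy that is evaluated on historical data is often deployed under different dynamics, because the environment has drifted or because the data were confounded. Robust Markov decision processes (MDPs) \cite{iyengar,nilim} address this by reporting the lowest value of the policy over a set of plausible transition kernels. That number must itself be estimated, so robust off-policy evaluation (OPE) needs confidence intervals that remain valid when flexible learners are used along the way.

Bennett, Kallus, Oprescu, Sun and Wang \cite{bkosw} provide such intervals for likelihood-ratio uncertainty sets. Their estimator averages an orthogonal score built from three nuisances: the robust $Q$-function $q$, a conditional quantile $\beta$ of the next-state value, and the worst-case visitation ratio $w$. To our knowledge, their efficiency theorem is the strongest available for this problem. Besides the usual product-rate condition, it requires \emph{sup-norm} rates for $q$ and $\beta$, whereas regression methods typically come with $L_2$ guarantees. It also requires a \emph{margin} condition, under which the next-state value is rarely close to its quantile. This can fail when the value function has flat regions or when there are absorbing states.

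Both conditions control one bias term, which arises when the fitted adversary upweights the wrong next states. Our starting point is that these mistakes move probability mass across the level sets of the fitted value function, always in the same direction. They therefore appear as a violation of the Bellman flow equation, which an estimate of $w$ can detect. We add back the detectable part of the bias. The Hardy--Littlewood maximal inequality shows that the rest is small even without a margin, and a lower bound shows that no black-box method can improve on its order.

We make three contributions, whose consequences are compared with \cite{bkosw} in Table~\ref{tab}.
\begin{enumerate}
\item We give a flow-corrected estimator whose guarantee contains and strictly strengthens the efficiency theorem of \cite{bkosw} (Section~\ref{sec:flow}).
\item We determine the minimax rate with black-box nuisances, and show that the orthogonal estimator does not attain it in general (Section~\ref{sec:lower}).
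\item Under function approximation, we remove the margin and sup-norm conditions while keeping the exponent $1/4$ (Section~\ref{sec:class}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Setting & Orthogonal \cite{bkosw} & This paper\\
\midrule
Sup-norm rates, margin & $1/4$ & $1/4$ (optimal)\\
$L_2$ rates, margin, bounded density & $3/8$ & $1/3$ (optimal)\\
$L_2$ or sup-norm rates, no margin, bounded density & $1/2$ & $1/3$ (optimal)\\
$L_2$ rates, no margin, class with critical radius $n^{-a}$ & $1/2$ & $1/4$\\
\bottomrule
\end{tabular}
\caption{Exponents $a$ at which nuisance errors of order $n^{-a}$ guarantee $\sqrt n$-consistency. ``Optimal'' refers to all estimators that use the nuisances as black boxes.}
\label{tab}
\end{table}

\subsection{Related Works}

\textbf{Sensitivity Analysis and Robust OPE.}
The model, the score and the projected error norm for $w$ are taken from \cite{bkosw}, who extend the marginal sensitivity model \cite{tan} and double reinforcement learning \cite{drl}. The quantile form of the robust Bellman equation is due to \cite{bsz}. We rely on the fact that quantile errors bias the score in the conservative direction, which comes from \cite{dg,dgk}.

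\textbf{Non-smooth Functionals.}
Margin conditions, used through the comparison inequalities of \cite{at}, are common in the estimation of optimized quantities; see \cite{ks} for a recent example. For the value of an optimal policy, non-regularity has been handled by online estimation \cite{lvdl} and by smoothing \cite{whitehouse,lu}. Our correction does not smooth the target. It is related to calibration methods, which post-process fitted nuisances along one dimension \cite{vlc,vk}, but it addresses a different bias. The estimator of Section~\ref{sec:class} combines two known ideas: optimizing the OPE Lagrangian over a value class \cite{jh}, and offsetting a supremum by a quadratic penalty, as in \cite{gu}.

\textbf{Structure-Agnostic Lower Bounds.}
The black-box minimax framework is due to \cite{bkw}. Within it, \cite{js} prove that standard first-order debiasing is optimal for a broad family of linear functionals of generalized regressions. We find that the corresponding statement fails for the robust value. Our lower bound hides structure at a scale too fine for the sample to resolve, a device that goes back at least to \cite{rr}.

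\section{Preliminaries}\label{sec:prelim}

The state and action spaces are standard Borel, and we write $x=(s,a)$. The reward $r(x)\in[0,1]$, the initial law $d_1$, the target policy $\pi$ and the discount $\gamma\in(0,1)$ are known. Put $H=(1-\gamma)^{-1}$ and $f(s,\pi)=\EE_{a\sim\pi(s)}f(s,a)$. We observe $n$ independent copies of $Z=(X,S')$, where $X=(S,A)\sim\nu$ and $S'\sim P(\cdot\mid X)$. Let $\mu$ be the marginal law of $S'$.

Given a known function $\Lambda(x)\in[1,\bar\Lambda]$, call a ratio $\xi'(x,s')$ \emph{feasible} if $\Lambda^{-1}\le\xi'\le\Lambda$ and $\EE[\xi'\mid x]=1$. Let $q$ be the infimum of the $Q$-function of $\pi$ over the kernels $\xi'P$ with $\xi'$ feasible, and let $v=q(\cdot,\pi)$. The estimand is $V=(1-\gamma)\EE_{d_1}v$. Results for the best-case value follow on replacing $r$ by $1-r$. It is known \cite{iyengar,bsz,bkosw} that $q$ is the unique bounded solution of
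\begin{equation}\label{eq:bellman}
q(x)=r(x)+\gamma\min_{\xi'\text{ feasible}}\EE[\xi'\,q(S',\pi)\mid x].
\end{equation}

\textbf{Worst-Case Kernel.}
Let $\tau=(1+\Lambda)^{-1}$, and let $\beta(x)$ be a $\tau(x)$-quantile of $v(S')$ given $x$. Define
\[
\zeta=v(S')-\beta(X),\qquad h(z)=\min\{\Lambda z,\Lambda^{-1}z\},\qquad g=r(X)+\gamma\beta(X)+\gamma h(\zeta)-q(X).
\]
Since $\tau\Lambda+(1-\tau)\Lambda^{-1}=1$, there is a feasible ratio $\xi$ equal to $\Lambda$ on $\{\zeta<0\}$ and to $\Lambda^{-1}$ on $\{\zeta>0\}$. It attains the minimum in \eqref{eq:bellman}, because $\EE[\xi'v(S')\mid x]=\beta(x)+\EE[\xi'\zeta\mid x]$ and $\xi'\zeta\ge h(\zeta)=\xi\zeta$. In particular $\EE[g\mid X]=0$. If $\beta$ or $\xi$ is not unique, we fix any one choice.

\textbf{Visitation Ratio.}
Let $d$ be the normalized discounted state-action visitation law of $\pi$ under $U=\xi P$, started from $d_1$. Let $w=\mathrm{d}d/\mathrm{d}\nu$, and put $\Jcal f(x)=\gamma\EE[\xi f(S',\pi)\mid x]-f(x)$. The Bellman equation and the Bellman flow equation read
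\begin{equation}\label{eq:flow}
\Jcal q=-r,\qquad \EE[w\,\Jcal f]=-(1-\gamma)\EE_{d_1}f(\cdot,\pi)\quad\text{for all bounded }f.
\end{equation}

\textbf{Nuisance Errors.}
We are given estimates $\wh\eta=(\wh w,\wh q,\wh\beta)$. They are treated as fixed, as they are after conditioning on a training fold. Write $\wh v=\wh q(\cdot,\pi)$ and $\wh\zeta=\wh v(S')-\wh\beta(X)$.

\begin{assumption}[Boundedness]\label{asm:bdd}
The ratio $w$ exists, $0\le w,\wh w\le\bar w$, and $0\le\wh q,\wh\beta\le H$.
\end{assumption}

For $p\in\{2,\infty\}$, let $r^w,r^q_p,r^\beta_p$ be numbers such that
\begin{equation}\label{eq:errors}
\begin{gathered}
|\EE[(\wh w-w)\Jcal f]|\le r^w\|f(X)\|_2\quad\text{for all bounded }f,\\
\|(\wh q-q)(X)\|_p\vee\|(\wh v-v)(S')\|_p\le r^q_p,\qquad \|(\wh\beta-\beta)(X)\|_p\le r^\beta_p .
\end{gathered}
\end{equation}
The first line is the condition $\|\Jcal'(\wh w-w)\|_2\le r^w$ of \cite{bkosw}, where $\Jcal'$ is the adjoint. As in their proofs, $r^q_p$ also covers the error at the next state. One may always take $r^q_\infty=r^\beta_\infty=H$.

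\textbf{Margin and Density Constants.}
Let $M,\kappa\in[1,\infty]$ satisfy
\begin{equation}\label{eq:reg}
\PP(|\zeta|\le t)\le Mt\quad\text{for all }t>0,\qquad P(\cdot\mid x)\le\kappa\mu\quad\text{for $\nu$-almost all }x.
\end{equation}
The value $\infty$ means that the condition is not imposed. A term of a minimum that contains an infinite parameter is omitted.

\textbf{Notations.}
We write $\EE_n$ for the sample mean and $z_+=\max\{z,0\}$. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $\gamma,\bar\Lambda,\bar w$.

\subsection{Background: The Orthogonal Estimator}

The estimator of \cite{bkosw} is $\wh V_{\rm orth}=\EE_n\psi(Z;\wh\eta)$, where
\[
\psi(Z;\wh\eta)=(1-\gamma)\EE_{d_1}\wh v+\wh w(X)\big(r(X)+\gamma\wh\beta(X)+\gamma h(\wh\zeta)-\wh q(X)\big).
\]
They assume that the distribution function of $\zeta$ has a bounded derivative near zero, which implies $M<\infty$. Their main theorem \cite[Section 5.1]{bkosw} states that
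\begin{equation}\label{eq:old}
\wh V_{\rm orth}-V=O_p\big(n^{-1/2}+r^wr^q_2+(r^q_\infty)^2+(r^\beta_\infty)^2\big).
\end{equation}
It also gives efficiency and a normal limit with variance $\Sigma=\EE[w^2g^2]$, if the nuisances are consistent and the last three terms are $o(n^{-1/2})$. Their Appendix H allows $L_2$ errors in place of sup-norm errors, with the exponent $4/3$ in place of $2$.

\section{Robust Value Estimation with a Flow Correction}\label{sec:flow}

We first identify the bias of $\wh V_{\rm orth}$ from observable quantities. We then correct it and analyze the result. The proofs are in Appendices~\ref{app:flow} and~\ref{app:eif}.

\subsection{Identification of the Bias}

The fitted adversary uses the ratio $\wh\xi=\Lambda$ if $\wh\zeta\le0$, and $\wh\xi=\Lambda^{-1}$ otherwise. For a level $u\in[0,H]$, define
\begin{align*}
I_u&=\II[\wh v(S')>u]-\II[\wh\beta(X)>u],\qquad\qquad G(u)=\gamma\,\EE[\wh w(X)(\xi-\wh\xi)I_u],\\
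\phi_u(Z)&=\wh w(X)\big(\II[\wh v(S)>u]-\gamma\II[\wh\beta(X)>u]-\gamma\wh\xi I_u\big)-(1-\gamma)\,d_1(\wh v>u).
\end{align*}
The quantity $G(u)$ is the mass that crosses level $u$ when $\wh\xi$ is replaced by the unknown $\xi$. The statistic $\phi_u$ is computable. It is the residual of the flow equation for the set $\{\wh v>u\}$.

\begin{lemma}[Bias as a flow]\label{lem:bias}
Under Assumption~\ref{asm:bdd}, $G\ge0$ and
\[
\Big|\EE\psi(Z;\wh\eta)-V+\int_0^HG(u)\diff u\Big|\le r^w\|\wh q-q\|_2,\qquad \sup_u|\EE\phi_u(Z)-G(u)|\le r^w.
\]
\end{lemma}

Up to the product term, the bias is therefore minus the area under a nonnegative curve. That curve is identified to within $r^w$, however poor $\wh q$ and $\wh\beta$ are.

\subsection{Estimating the Value by Thresholding the Flow Residual}

Algorithm~\ref{alg} adds back the area above a threshold $\lambda$. Apart from the known term involving $d_1$, the function $u\mapsto\EE_n\phi_u$ is a step function with at most $3n$ jumps, so it is computed by sorting. The choice $\lambda=\infty$ returns $\wh V_{\rm orth}$.

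\begin{algorithm}[h]
\caption{Flow-Corrected Estimator for $V$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Sample $Z_1,\dots,Z_n$, nuisances $\wh\eta$ fitted on other data, threshold $\lambda>0$.
\STATE Compute $\wh V_{\rm orth}=\EE_n\psi(Z;\wh\eta)$ and the function $u\mapsto\EE_n\phi_u(Z)$.
\STATE \textbf{Output:} $\wh V_\lambda=\wh V_{\rm orth}+\int_0^H(\EE_n\phi_u(Z)-\lambda)_+\diff u$.
\end{algorithmic}
\end{algorithm}

The area that is left uncorrected is governed by
\begin{equation}\label{eq:Phi}
\Phi_\lambda(e_2,e_\infty)=\min\big\{Me_\infty^2,\ \ M^{1/3}e_2^{4/3},\ \ e_2,\ \ e_2\sqrt{\kappa\lambda},\ \ \lambda\big\}.
\end{equation}

\begin{lemma}[Undetected flow]\label{lem:area}
Under Assumption~\ref{asm:bdd}, for every $\lambda>0$,
\[
\int_0^H\min\{G(u),\lambda\}\diff u\lesssim\Phi_\lambda(r^q_2,r^q_\infty)+\Phi_\lambda(r^\beta_2,r^\beta_\infty).
\]
\end{lemma}

The first three terms in \eqref{eq:Phi} bound the whole area, so they also apply to $\wh V_{\rm orth}$. The last two are gained by the correction. They involve neither a margin nor a sup-norm.

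\subsection{Theoretical Guarantees of the Flow-Corrected Estimator}

Define the remainder
\[
\Rcal(\lambda)=r^wr^q_2+\Phi_\lambda(r^q_2,r^q_\infty)+\Phi_\lambda(r^\beta_2,r^\beta_\infty).
\]

\begin{theorem}[Rates and efficiency of $\wh V_\lambda$]\label{thm:main}
Let Assumption~\ref{asm:bdd} hold.
\begin{enumerate}
\item[(i)] For every $n$ and every positive $\lambda\ge r^w$,
\[
\EE|\wh V_\lambda-V|\lesssim n^{-1/2}+\Rcal(\lambda).
\]
\item[(ii)] Fix the MDP and $\nu$, and let $\wh\eta$ and $\lambda$ depend on $n$. If $r^w\vee r^q_2\vee r^\beta_2\to0$, $\sqrt n(\lambda-r^w)\to\infty$ and $\Rcal(\lambda)=o(n^{-1/2})$, then
\begin{equation}\label{eq:linear}
\sqrt n(\wh V_\lambda-V)=\sqrt n\,\EE_n[wg]+o_p(1)\xrightarrow{d}\mathcal N(0,\Sigma).
\end{equation}
The sample variance of $\psi(Z;\wh\eta)$ is consistent for $\Sigma$.
\item[(iii)] Suppose that, for $\nu$-almost all $x$, the $\tau(x)$-quantile of $v(S')$ given $x$ is unique and is not an atom. Then $\Sigma$ is the nonparametric efficiency bound, and every estimator with the expansion \eqref{eq:linear} is regular and efficient.
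\end{enumerate}
\end{theorem}

Since $\Phi_\lambda(e_2,e_\infty)\le Me_\infty^2$, every admissible $\lambda$ recovers \eqref{eq:old} and the accompanying normal limit. The theorem goes further in two ways.

\textbf{Inference without a margin.}
Suppose that $\kappa<\infty$ and that $r^w,r^q_2,r^\beta_2$ are $o(n^{-1/3})$. Then (ii) applies with $\lambda=n^{-1/3}$, and Wald intervals have asymptotically exact coverage. The next-state value may even have atoms at its quantile. The condition in (iii) is needed only to make $V$ pathwise differentiable, and it involves no rate.

\textbf{Sharpness from $w$ alone.}
We always have $\Rcal(\lambda)\lesssim\lambda$, on taking $r_2^q\le H$. If $r^w\le\lambda\to0$, then $\wh V_\lambda$ converges to the sharp bound $V$ even when $\wh q$ and $\wh\beta$ are both inconsistent. In this situation $\wh V_{\rm orth}$ is only conservative.

For cross-fitting, run Algorithm~\ref{alg} on each of a fixed number of equal folds, with nuisances trained on the other folds, and average. Suppose that \eqref{eq:errors} holds with probability tending to one. Applying the theorem conditionally on each training set gives (i) as an $O_p$ bound, and gives \eqref{eq:linear} for the full sample.

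\section{Minimax Rate with Black-Box Nuisances}\label{sec:lower}

We now show that every term of $\Rcal$ is needed. An \emph{instance} consists of an MDP, a target policy, a law $\nu$ and nuisance estimates $\wh\eta$. Let $\Ccal$ be the set of instances that satisfy Assumption~\ref{asm:bdd}, \eqref{eq:errors} and \eqref{eq:reg} with given values of the constants. An estimator may use the sample, these constants, and every part of the instance except $\nu$ and $P$.

\begin{theorem}[Minimax rate]\label{thm:lower}
Fix $\gamma\in(0,1)$ and a constant $\Lambda>1$. There is $C_0=C_0(\gamma,\Lambda)$ with the following property. Let $\bar w\in[C_0,\infty)$, $M,\kappa\in[C_0,\infty]$, $r^w,r^q_2,r^\beta_2\in(0,1]$, $r^q_\infty\ge r^q_2$ and $r^\beta_\infty\ge r^\beta_2$. Then, for every $n$,
\[
\inf_{\wh V}\sup_{\Ccal}\EE|\wh V-V|\asymp\min\big\{r^q_2,\ n^{-1/2}+\Rcal(r^w)\big\}.
\]
The rate is attained by the better of the plug-in $(1-\gamma)\EE_{d_1}\wh v$ and $\wh V_\lambda$ with $\lambda=r^w$.
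\end{theorem}

For example, let all three $L_2$ errors equal $e\ge n^{-1/2}$, let $\kappa$ be constant, and assume nothing about sup-norms. The minimax rate is then $n^{-1/2}+e^{3/2}$, with or without a margin. The theorem also shows that the density bound cannot be dropped from this statement, and that the factor $\sqrt\kappa$ is sharp.

The same constructions yield two more facts.

\begin{corollary}\label{cor}
Consider the setting of Theorem~\ref{thm:lower} with $\kappa=C_0$.
\begin{enumerate}
\item[(i)] There is an instance in $\Ccal$ with $\wh w=w$ and $\wh\beta=\beta$ on which
\[
V-\EE\wh V_{\rm orth}\gtrsim\min\big\{M(r^q_\infty)^2,\ M^{1/3}(r^q_2)^{4/3},\ r^q_2\big\}.
\]
\item[(ii)] Over the instances satisfying Assumption~\ref{asm:bdd} and \eqref{eq:reg} in which $\wh w=w$ or $(\wh q,\wh\beta)=(q,\beta)$, the minimax risk is bounded away from zero uniformly in $n$.
\end{enumerate}
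\end{corollary}

By (i), the gains in Table~\ref{tab} cannot come from a better analysis of $\wh V_{\rm orth}$. By (ii), no black-box estimator is uniformly doubly robust without being told which nuisance to trust. An input such as $\lambda$ is therefore unavoidable. The proofs are in Appendix~\ref{app:lower}.

\section{Robust Value Estimation with Function Approximation}\label{sec:class}

Nuisances are often fitted over known classes, as in \cite[Sections 3 and 4]{bkosw}. This information allows us to go below the black-box rate. By Lemma~\ref{lem:bias}, a wrong pair $(q,\beta)$ can only lower the mean score, up to the product term. We therefore maximize the score over the class.

For a pair $\theta=(q_\theta,\beta_\theta)$, write $\theta(Z)=(q_\theta(X),q_\theta(S',\pi),\beta_\theta(X))\in\mathbb R^3$ and $\|\theta\|_2^2=\EE|\theta(Z)|^2$, where $|\cdot|$ is the Euclidean norm. Let $\theta^\star=(q,\beta)$ and $\wh\theta=(\wh q,\wh\beta)$.

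\begin{assumption}[Realizability and critical radius]\label{asm:class}
The class $\Theta$ is a pointwise separable set of pairs of $[0,H]$-valued functions, and $\theta^\star\in\Theta$. With independent Rademacher signs $\sigma_i$, the number $\varrho_n>0$ satisfies
\[
\EE\sup_{\theta\in\Theta:\|\theta-\theta^\star\|_2\le t}\Big|\frac1n\sum_{i=1}^n\sigma_i(\theta-\theta^\star)(Z_i)\Big|\le t\varrho_n\qquad\text{for all }t\ge\varrho_n.
\]
\end{assumption}

For a penalty weight $\omega\ge1$, define
\[
\widetilde V_\omega=\sup_{\theta\in\Theta}\ \EE_n\big[\psi(Z;\wh w,\theta)-\omega|\theta(Z)-\wh\theta(Z)|^2\big].
\]
The objective is concave in $\theta$, so this is a convex program when $\Theta$ is convex.

\begin{theorem}[Efficiency from $L_2$ rates]\label{thm:class}
Let Assumptions~\ref{asm:bdd} and~\ref{asm:class} hold, and put $\bar e=\varrho_n+r^q_2+r^\beta_2$. Then
\[
\widetilde V_\omega-V=\EE_n[\wh wg]+O_p\big((r^w)^2/\omega+\omega\bar e^2\big).
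\]
For $\omega=\max\{1,r^w/\bar e\}$ the remainder is $O_p(r^w\bar e+\bar e^2)$. If this rate is $o(n^{-1/2})$ and $r^w\to0$, then $\widetilde V_\omega$ has the expansion \eqref{eq:linear}. The same holds for $\omega=1$ when $r^w\vee\bar e=o(n^{-1/4})$.
\end{theorem}

This is the rate \eqref{eq:old}, with $L_2$ errors and the critical radius in place of sup-norm errors. It holds with $M=\kappa=\infty$, and the choice $\omega=1$ uses no knowledge of the error levels. The proof is in Appendix~\ref{app:class}.

\section{Conclusion}

In robust OPE, accuracy in the visitation ratio can substitute for a margin condition and for sup-norm accuracy in the other nuisances. We determined the exact trade-off for black-box nuisances, and showed that a known function class restores the exponent $1/4$.

Like the efficiency theorem of \cite{bkosw}, our results take the nuisance rates as given. We do not propose a new learner for $w$, and the analysis of the learner in \cite[Section 4]{bkosw} does use a margin and a sup-norm rate. Our lower bound is a worst case over MDPs and nuisance estimates, so particular instances may be easier. We have not optimized the dependence on $\gamma$ and $\Lambda$, and we report no experiments.

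\newpage
\appendix
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section{Proofs for the Flow-Corrected Estimator}\label{app:flow}

\subsection{Proof of Lemma~\ref{lem:bias}}

If $I_u=1$, then $\wh\zeta>0$ and $\wh\xi=\Lambda^{-1}\le\xi$. If $I_u=-1$, then $\wh\zeta<0$ and $\wh\xi=\Lambda\ge\xi$. Hence $G\ge0$.

Since $\int_0^HI_u\diff u=\wh\zeta$, we have $\int G=\gamma\EE[\wh w(\xi-\wh\xi)\wh\zeta]$. Also $h(\wh\zeta)=\wh\xi\wh\zeta$, and $\EE[\wh\beta+\xi\wh\zeta\mid X]=\EE[\xi\wh v(S')\mid X]$. Therefore
\[
\EE\psi(Z;\wh\eta)+\int G=(1-\gamma)\EE_{d_1}\wh v+\EE[\wh w(r+\Jcal\wh q)]=V+\EE[(\wh w-w)\Jcal(\wh q-q)].
\]
The last step uses both parts of \eqref{eq:flow}, with $f=\wh q-q$. The first inequality now follows from \eqref{eq:errors}.

For the second, let $f_u(s,a)=\II[\wh v(s)>u]$. Substitute $\wh\xi=\xi-(\xi-\wh\xi)$ in $\phi_u$, and use $\EE[\xi\mid X]=1$ to cancel the indicator of $\{\wh\beta(X)>u\}$. This gives
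\[
\EE\phi_u=G(u)-\EE[\wh w\Jcal f_u]-(1-\gamma)\EE_{d_1}f_u(\cdot,\pi)=G(u)-\EE[(\wh w-w)\Jcal f_u].
\]
Since $\|f_u\|_2\le1$, the last term is at most $r^w$ in absolute value. \qed

\subsection{Proof of Lemma~\ref{lem:area}}

Put $Y_1=\wh v(S')$, $Y_2=\wh\beta(X)$, $\Delta_1=|\wh v-v|(S')$ and $\Delta_2=|\wh\beta-\beta|(X)$. Suppose that $(\xi-\wh\xi)I_u\ne0$. Then $u$ lies between $Y_1$ and $Y_2$, $\wh\zeta\ne0$, and $\zeta\wh\zeta\le0$. Consequently $0<|\zeta|+|\wh\zeta|=|\wh\zeta-\zeta|\le\Delta_1+\Delta_2$. It follows that $G\le\bar w\bar\Lambda(G_1+G_2)$, where
\[
G_i(u)=\PP\big(Y_1\wedge Y_2\le u\le Y_1\vee Y_2,\ \ 0<|\zeta|+|\wh\zeta|\le2\Delta_i\big).
\]
It suffices to show that $\int_0^H\min\{G_i,\lambda\}\lesssim\Phi_\lambda(e_2,e_\infty)$ whenever $\|\Delta_i\|_p\le e_p$ for $p\in\{2,\infty\}$. We take $i=1$. The case $i=2$ is the same, with $X$ and $S'$ exchanged. We may assume $e_2,e_\infty>0$, since otherwise $G_1=0$. The bound $H\lambda$ is immediate.

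\paragraph{Bounds on the whole area.}
This is the comparison argument of \cite{at}. By Fubini's theorem,
\[
\int G_1\le2\,\EE\big[\Delta_1\II[|\zeta|\le2\Delta_1]\big].
\]
The right side is at most $2e_2$, and at most $4Me_\infty^2$. Splitting on $\{\Delta_1\le t\}$ also bounds it by $4Mt^2+2e_2^2/t$. At $t=(e_2^2/M)^{1/3}$ this equals $6M^{1/3}e_2^{4/3}$.

\paragraph{The margin-free bound.}
Let $\kappa,\lambda<\infty$, and define
\[
F(u)=\sup_{t>0}\frac{\PP(|Y_2-u|\le t)}{2t},\qquad k(u)=\EE\big[\Delta_1\II[|Y_1-u|\le2\Delta_1]\big].
\]
The Hardy--Littlewood inequality for measures \cite[Theorem 7.4]{rudin} states that $\{F>t\}$ has Lebesgue measure at most $3/t$, whatever the law of $Y_2$. By Fubini's theorem, $\int_{\mathbb R}k=4\EE\Delta_1^2\le4e_2^2$.

On the event defining $G_1(u)$, we have $\Delta_1>0$, and both $Y_1$ and $Y_2$ are within $2\Delta_1$ of $u$. The law of $(X,S')$ is at most $\kappa\,\nu\otimes\mu$. Under $\nu\otimes\mu$, the variable $Y_2$ is independent of $(Y_1,\Delta_1)$. Integrating over $X$ first gives
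\[
G_1(u)\le4\kappa F(u)k(u)\qquad\text{whenever }F(u)<\infty .
\]
Use the bound $\lambda$ on $\{F>t\}$ and this inequality elsewhere. Then
\[
\int_0^H\min\{G_1,\lambda\}\le\inf_{t>0}\Big\{\frac{3\lambda}t+16\kappa te_2^2\Big\}\le14\,e_2\sqrt{\kappa\lambda}.
\]
This is the remaining term of \eqref{eq:Phi}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

Let $\Xi=\sup_u|(\EE_n-\EE)\phi_u|$. Up to a nonrandom term, $\phi_u$ is a sum of three functions of the form $c(Z)\II[y(Z)>u]$ with $|c|\le\bar w\bar\Lambda$. Symmetrize each, condition on the sample, and sort it by $y(Z_i)$. The supremum over $u$ is then bounded by a maximum of Rademacher partial sums. Doob's $L_2$ inequality gives $\EE\Xi\le12\bar w\bar\Lambda/\sqrt n$.

Put $\Xi'=(\Xi+r^w-\lambda)_+$, so that $\Xi'\le\Xi$ when $\lambda\ge r^w$. Lemma~\ref{lem:bias} gives $|\EE_n\phi_u-G(u)|\le\lambda+\Xi'$ for all $u$. Since $G\ge0$,
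\[
(G(u)-2\lambda)_+-\Xi'\le(\EE_n\phi_u-\lambda)_+\le G(u)+\Xi'.
\]
So the correction differs from $\int G$ by at most $\int\min\{G,2\lambda\}+H\Xi'$. Lemmas~\ref{lem:bias} and~\ref{lem:area} now yield
\begin{equation}\label{eq:master}
\big|\wh V_\lambda-V-(\EE_n-\EE)\psi(Z;\wh\eta)\big|\lesssim\Rcal(\lambda)+\Xi'.
\end{equation}
Since $\psi$ is bounded, taking expectations proves (i).

Under the conditions of (ii), $\Xi'=0$ with probability tending to one, so the right side of \eqref{eq:master} is $o_p(n^{-1/2})$. By its Neumann series, $\Jcal$ is invertible on bounded functions, and the inverse has sup-norm operator norm at most $H$. Taking $f=\Jcal^{-1}\mathrm{sign}(\wh w-w)$ in \eqref{eq:errors} gives $\|\wh w-w\|_1\le Hr^w$. Hence
\begin{equation}\label{eq:wL2}
\|\wh w-w\|_2^2\le\bar wHr^w\to0 .
\end{equation}
The function $h$ is $\bar\Lambda$-Lipschitz, so $\psi(Z;\wh\eta)-(1-\gamma)\EE_{d_1}\wh v$ converges to $wg$ in $L_2$. It is also uniformly bounded. Chebyshev's inequality gives $(\EE_n-\EE)\psi(Z;\wh\eta)=\EE_n[wg]+o_p(n^{-1/2})$, as well as consistency of the sample variance. The central limit theorem completes the proof. \qed

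\section{Derivation of the Efficiency Bound}\label{app:eif}

We prove Theorem~\ref{thm:main}(iii). The influence function $wg$ was derived in \cite{bkosw}. Here we verify that it is the canonical gradient without a margin condition.

Let $\varphi$ be bounded with mean zero, and give $Z$ the law $(1+t\varphi)\diff\PP$. A superscript $t$ marks quantities under this law. The conditional density ratio is
\[
\frac{\mathrm dP^t(\cdot\mid x)}{\mathrm dP(\cdot\mid x)}=1+t\big(\varphi-\EE[\varphi\mid x]\big)+O(t^2),
\]
uniformly. The minimum in \eqref{eq:bellman} equals $\max_{b\in[0,H]}\EE[b+h(v(S')-b)\mid x]$. So the robust Bellman operator, a $\gamma$-contraction, changes by $O(|t|)$ uniformly. It follows that $\sup|v^t-v|=O(|t|)$.

The flow equation for $d^t$, applied to $q$, gives
\begin{equation}\label{eq:path}
V^t-V=\int\big(\EE^t[g\mid x]+\gamma m^t(x)\big)\,d^t(\mathrm dx),\qquad m^t(x)=\EE^t[(\xi^t-\xi)\zeta\mid x].
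\end{equation}
We have $(\xi^t-\xi)\zeta\ge0$ and $(\xi^t-\xi)\zeta^t\le0$. Therefore, for a constant $C$,
\begin{align}
0\le m^t(x)&\le\EE^t[(\xi^t-\xi)(v-v^t)(S')\mid x]+(\beta^t-\beta)(x)\big(1-\EE^t[\xi\mid x]\big)\notag\\
&\le C|t|\big(\EE[|\xi^t-\xi|\mid x]+|\beta^t-\beta|(x)\big).\label{eq:mt}
\end{align}
In particular $m^t(x)=\EE^t[|\xi^t-\xi||\zeta|\mid x]\to0$. For almost every $x$ we have $\zeta\ne0$ almost surely, so $\EE[|\xi^t-\xi|\mid x]\to0$. Uniqueness of the quantile gives $\beta^t(x)\to\beta(x)$. By \eqref{eq:mt}, $m^t/t$ is bounded and tends to zero $\nu$-almost everywhere.

Subtracting the flow equations of $d^t$ and $d$ gives
\[
\|d^t-d\|_{\rm TV}\le H\int\|U^t(\cdot\mid x)-U(\cdot\mid x)\|_{\rm TV}\,d(\mathrm dx)\to0.
\]
Finally, $\EE^t[g\mid x]=t\,\EE[g\varphi\mid x]+O(t^2)$ uniformly. Hence \eqref{eq:path} yields $(V^t-V)/t\to\EE[wg\varphi]$.

Bounded scores are dense among the mean-zero functions in $L_2$, so $wg$ is the canonical gradient. Its variance is a lower bound for regular estimators, and an estimator that is asymptotically linear with this influence function is regular and attains the bound \cite[Theorem 25.20 and Lemma 25.23]{vdv}. \qed

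\section{Proofs for the Minimax Rate}\label{app:lower}

The plug-in has error at most $\EE[w|\wh q-q|]\le\bar wr^q_2$, because $d$ dominates $(1-\gamma)$ times the law of the first state-action pair. With Theorem~\ref{thm:main}(i), this proves the upper bound in Theorem~\ref{thm:lower}. For the lower bound, it suffices to treat separately
\[
r^q_2\wedge n^{-1/2},\qquad r^wr^q_2,\qquad r^q_2\wedge\Phi_{r^w}(r^\beta_2,r^\beta_\infty),\qquad \Phi_{r^w}(r^q_2,r^q_\infty).
\]
In this appendix, $C$ and $O(\cdot)$ involve constants that depend only on $(\gamma,\Lambda)$. The constant $c>0$ is chosen small and $C_0$ large in terms of them. All MDPs have a single action.

\subsection{Hidden Types}

In a \emph{typed} instance, a state is a pair $(\ell,j)$ of a label $\ell$ and a type $j\in\{1,\dots,T\}$. The reward and $\wh\eta$ depend only on the label. Under $d_1$, the type is uniform and independent of the label. The \emph{label law} is the joint law of the labels of $S$ and $S'$.

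\begin{lemma}\label{lem:types}
Suppose that two typed instances in $\Ccal$ have the same state space, reward, $d_1$, $\wh\eta$ and label law. If their values are $V_0$ and $V_1$, then the minimax risk over $\Ccal$ is at least $|V_1-V_0|/4$ for every $n$.
\end{lemma}

\begin{proof}
Let $N=4n^2$. Append to each state an index $i\in\{1,\dots,N\}$, drawn uniformly and independently under $d_1$, under $\nu$, and at every transition. Given $\sigma\in\{1,\dots,T\}^N$, rename the state $(\ell,j,i)$ as $(\ell,j+\sigma_i\bmod T,i)$. These operations preserve the value, the nuisance errors and \eqref{eq:reg}. The reward, $d_1$ and $\wh\eta$ do not depend on $\sigma$.

Draw $\sigma$ uniformly. With probability at least $1-\binom{2n}2/N\ge1/2$, the $2n$ observed indices are distinct. On this event the recorded types are independent, uniform, and independent of the labels and indices. The data then have the same conditional law for both instances. By the triangle inequality, the two risks of any estimator, averaged over $\sigma$, sum to at least $|V_1-V_0|/2$.
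\end{proof}

\subsection{Building Blocks}

There are finitely many \emph{initial} labels, which have reward zero and carry $d_1$. There are also \emph{outcome} labels $y\in[0,1]$, which have reward $y$. Every transition leads to an outcome label. Unless stated otherwise, types are uniform and independent of everything else, both under $\nu$ and after a transition.

Let $\un(I)$ be the uniform law on an interval $I$, and let $\delta_y$ be a point mass. Define
\[
\Lo=\un([0,\tfrac18]),\qquad\Ri=\tfrac12(\delta_{3/4}+\delta_1),\qquad\chi=\delta_1-\delta_{3/4},\qquad B=2\tau\Lo+(1-2\tau)\Ri .
\]
The $\tau$-quantile of $B$ is $1/16$. Let $B^-$ be $B$ reweighted by $\Lambda$ below $1/16$ and by $\Lambda^{-1}$ above it. Put $b=\gamma H\int y\diff B^-$.

In every instance below, the states with label in the support of $B$ move according to $B$. By \eqref{eq:bellman}, their value is $y+b$. For small $|t|$, a state with reward $y$ that moves according to $B+t\chi$ therefore has
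\begin{equation}\label{eq:tilt}
\text{quantile } b+\tfrac1{16},\qquad\text{worst-case kernel } B^-+\tfrac t\Lambda\chi,\qquad\text{value } y+b+\tfrac{\gamma t}{4\Lambda}.
\end{equation}
At such a state, $\PP(|\zeta|\le u\mid x)\le Cu$ for all $u>0$.

Whenever $\mu\le C\nu$, Jensen's inequality gives $\|\Jcal f\|_2\le C\|f\|_2$. The first line of \eqref{eq:errors} then holds as soon as $C\|\wh w-w\|_\infty\le r^w$.

\subsection{The Parametric and Product Terms}

In both constructions there is one initial label, and all outcome states move according to $B$. Every kernel lies between $B/2$ and $2B$, so \eqref{eq:reg} holds.

\paragraph{The parametric term.}
Take $T=1$. The initial state moves according to $B+t\chi$, with $t=0$ or $t=t_1:=c(r^q_2\wedge n^{-1/2})$. In each case let
\[
\nu=d=(1-\gamma)d_1+\gamma B^-+\gamma(1-\gamma)t\chi/\Lambda,
\]
so that $w=1$. Let $\wh\eta$ be the true nuisances at $t=0$. By \eqref{eq:tilt}, the only error at $t=t_1$ is an error $O(t_1)$ in $q$ at the initial state. So both instances are in $\Ccal$. Their values differ by $\gamma(1-\gamma)t_1/(4\Lambda)$. The likelihood ratio of one observation is $1+O(t_1)$, so the Kullback--Leibler divergence between the samples is $O(nt_1^2)=O(c^2)$. Le Cam's two-point bound gives a risk $\gtrsim t_1$.

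\paragraph{The product term.}
Take $T=2$, $z_1=1$, $z_2=-1$, $a=cr^w$ and $t=cr^q_2$. In the first instance, every state moves according to $B$, and $\nu=(d_1+B)/2$. Let $\wh\eta$ be its true nuisances. In the second, the initial state of type $j$ has $\nu$-mass $(1+z_ja)/4$ and moves according to
\[
B+\frac{z_jt}{1+z_ja}\,\chi .
\]
The label laws agree, and $\mu=B\le2\nu$. In the second instance $\beta=\wh\beta$, $\|q-\wh q\|_\infty=O(t)$ and $\|w-\wh w\|_\infty=O(a)$, so it belongs to $\Ccal$. By \eqref{eq:tilt}, the values differ by $\frac{\gamma(1-\gamma)}{4\Lambda}\frac{at}{1-a^2}$. Lemma~\ref{lem:types} gives a risk $\gtrsim r^wr^q_2$.

\subsection{The Terms Involving \texorpdfstring{$\Phi$}{Phi}}\label{app:chain}

We build a chain of initial labels. At each one, the true adversary moves a little mass up by one step, relative to the fitted adversary. The effects on the value add up along the chain, while the effects on $w$ cancel except at its two ends.

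\paragraph{Parameters.}
Let $(e_2,e_\infty)$ be either $(r^\beta_2,r^\beta_\infty)$ or $(r^q_2,r^q_\infty)$. The bound to be proved is $\Gamma=r^q_2\wedge\Phi_{r^w}(e_2,e_\infty)$. Put $\epsilon_0=\min\{1,e_\infty,e_2^2/\Gamma\}$ and
\[
\epsilon=c\epsilon_0,\qquad m=\frac{c^2\Gamma}{\epsilon_0},\qquad T=\Big\lceil\frac{\epsilon_0^2}{e_2^2}\Big\rceil+2,\qquad K=\Big\lceil\frac{\Gamma}{r^w\epsilon_0}\Big\rceil .
\]
Since $\Gamma\le e_2$, we have $\epsilon_0\ge e_2$, so $3\le T\le4\epsilon_0^2/e_2^2$. The definition of $\Phi$ also gives $\Gamma\le M\epsilon_0^2$, $\Gamma^2\le\kappa r^we_2^2$ and $\Gamma\le r^w$. Hence
\begin{equation}\label{eq:par}
\begin{gathered}
m\epsilon=c^3\Gamma,\qquad\epsilon\le ce_\infty,\qquad\epsilon/\sqrt T\le ce_2,\qquad m/K\le c^2r^w,\\
m/\epsilon\le cM,\qquad mT\le4c^2,\qquad mTK\le8c^2\kappa,\qquad K\epsilon\le2c .
\end{gathered}
\end{equation}
Define $y_k=\frac14+(k+1)\epsilon$, $W_k=[y_k-2\epsilon,y_k+2\epsilon]$ and $\un_k=\un([y_k,y_{k+1}])$. The window $W=\bigcup_{k=1}^KW_k$ has length $|W|=(K+3)\epsilon\le4K\epsilon$, and it lies in $[\frac14,\frac12]$. Let $z_1=1$, $z_2=-1$, and $z_j=0$ for $j\ge3$.

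\paragraph{The null instance.}
The initial labels are $k=0,\dots,K$, with $d_1(0)=1/2$ and $d_1(k)=1/(2K)$ for $k\ge1$. They move according to
\[
P_0=2\tau\Lo+(1-2\tau)\un(W),\qquad P_k=m\,\un(W_k)+(\tau-\tfrac m2)\Lo+(1-\tau-\tfrac m2)\Ri\quad(k\ge1).
\]
All outcome states move according to $B$. With $\bar P=\sum_kd_1(k)P_k$, let
\[
\nu=\tfrac15\big(d_1+\bar P+B+\un_0+\un_K\big).
\]
The quantile at $k\ge1$ is $b+y_k$. We let $(\wh q,\wh\beta)$ be the true pair of this instance.

In any instance, let $U_k$ denote the worst-case law of the next label from the initial label $k$, averaged over types. We now construct one alternative for each choice of $(e_2,e_\infty)$. It has the label law of the null, leaves $U_0$ unchanged, and satisfies
\begin{equation}\label{eq:step}
U_k^{\rm alt}-U_k^{\rm null}=\alpha m(\un_k-\un_{k-1})\qquad(k\ge1)
\end{equation}
for a constant $\alpha=\alpha(\Lambda)>0$.

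\paragraph{The alternative with an error in $\beta$.}
Let $a_j=mT/4$ for $j\le2$, and $a_j=mT/(2T-4)$ for $j\ge3$. These numbers have mean $m$, and $\sum_ja_jz_j=0$. The only change is that the initial state $(k,j)$, for $k\ge1$, now moves according to
\[
a_j\un(W_k)+\Big(\tau-a_j\frac{2+z_j}4\Big)\Lo+\Big(1-\tau-a_j\frac{2-z_j}4\Big)\Ri+t_{kj}\chi .
\]
Its quantile is $b+y_k+z_j\epsilon$.

To define $t_{kj}$, let $f_{kj}$ be the worst-case mean of the next label when $t_{kj}=0$, and let $\bar f_k$ be its average over $j$. Put $t_{kj}=4\Lambda(\bar f_k-f_{kj})$. This is $O(mT)$, so the kernel is a probability law. Since $\sum_jt_{kj}=0$, the kernels average to $P_k$, and the label law is unchanged.

Types $1$ and $2$ each carry a quarter of the mass $m$. The upweighted region gains $[y_k,y_{k+1}]$ for type $1$ and loses $[y_{k-1},y_k]$ for type $2$. This gives \eqref{eq:step} with $\alpha=(\Lambda-\Lambda^{-1})/16$.

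By the choice of $t_{kj}$, the value of $(k,j)$ does not depend on $j$. By \eqref{eq:step}, it differs from the null value by $\gamma\alpha m\epsilon$. Therefore \eqref{eq:par} gives
\[
\sup|q-\wh q|\le r^q_2,\qquad\|\beta-\wh\beta\|_\infty\le\epsilon\le r^\beta_\infty,\qquad\|\beta-\wh\beta\|_2\le\epsilon\sqrt{2/T}\le r^\beta_2 .
\]

\paragraph{The alternative with an error in $q$.}
We make three changes to the null. First, the component $m\,\un(W_k)$ of $P_k$ now lands on type $1$ or $2$, each with probability $1/2$. Second, a state $(y,j)$ with $y\in W$ moves according to $B+4\Lambda\gamma^{-1}D(y,j)\chi$. Here $D(y,j)=z_j\epsilon$ for $j\le2$, and $D(y,j)=D_0(y)$ for $j\ge3$, with $|D_0|\le\epsilon$ chosen below. By \eqref{eq:tilt}, this state has value $y+b+D(y,j)$.

From label $k\ge1$, the values reached through $W_k$ are still symmetric about $b+y_k$. All other quantiles remain $b+1/16$. Thus $\beta=\wh\beta$. Within $W_k$, the weight $\Lambda$ goes to $y<y_{k-1}$ on type $1$ and to $y<y_{k+1}$ on type $2$. This gives \eqref{eq:step} with $\alpha=(\Lambda-\Lambda^{-1})/8$.

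Let $p(j\mid y)$ be the law of the type given the label $y\in W$ under $d$. The window is entered only from initial states, so $p$ does not depend on $D_0$. At the first transition, label $0$ contributes the density $(1-2\tau)/(2\Lambda T|W|)$ to each type. Almost every $y$ lies in at most four intervals $W_k$. So the other labels contribute at most $\Lambda m/|W|$ to each of types $1$ and $2$, and nothing to the rest. Hence $p(j\mid y)=(1+O(mT))/T$. Set
\[
D_0(y)=\epsilon\,\frac{p(2\mid y)-p(1\mid y)}{\sum_{j\ge3}p(j\mid y)}=O(m\epsilon),\qquad\text{so that}\qquad\sum_jp(j\mid y)D(y,j)=0 .
\]

The third change is to $\nu$. We keep its label marginal, and use $p(\cdot\mid y)$ as its conditional type law on $W$. The tilts then average to zero given the label, under both $\nu$ and $d$. Consequently the label law is unchanged, and the worst-case state law after two or more transitions is still $B^-$. Moreover, $w$ depends only on the label.

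The error $|q-\wh q|$ equals $\epsilon$ on $W\times\{1,2\}$, and this set has probability $O(1/T)$ under both $\nu$ and $\mu$. Elsewhere the error is $O(m\epsilon)$. Indeed, from a label $k\ge1$ only mass $m$ changes value, and from label $0$ the shifts of types $1$ and $2$ cancel. By \eqref{eq:par}, the sup-norm error is $O(\epsilon)\le r^q_\infty$, and both $L_2$ errors are $O(\epsilon/\sqrt T+m\epsilon)\le r^q_2$.

\paragraph{The visitation ratio and the value.}
In all three instances, $w$ depends only on the label, and the label marginal of $d$ is
\[
(1-\gamma)d_1+\gamma(1-\gamma)\sum_kd_1(k)U_k+\gamma^2B^-.
\]
Hence $w\le5\Lambda$. The law $\mu$ is a mixture of the nominal first-transition law and $B$, with weights $1/5$ and $4/5$. Thus $\mu\le Cd\le C\nu$. Summing \eqref{eq:step} over $k$, the label marginals satisfy
\begin{equation}\label{eq:telescope}
d^{\rm alt}-d^{\rm null}=\gamma(1-\gamma)\frac{\alpha m}{2K}(\un_K-\un_0).
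\end{equation}
Let $\wh w=w^{\rm alt}$. Since $\nu\ge(\un_0+\un_K)/5$, we get $\|\wh w-w^{\rm null}\|_\infty=O(m/K)=O(c^2r^w)$. So \eqref{eq:errors} holds in both the null and the alternative. Integrating the reward against \eqref{eq:telescope} gives
\begin{equation}\label{eq:gap}
V^{\rm alt}-V^{\rm null}=\tfrac12\gamma(1-\gamma)\alpha m\epsilon\asymp\Gamma .
\end{equation}

\paragraph{The margin and density conditions.}
From a label $k\ge1$, the values reached through $\Lo$ and $\Ri$ are at distance at least $1/8$ from the quantile. Those reached through $W_k$ contribute a density of at most $m/(4\epsilon)$ to $\zeta$, on average over types. At every other state, the quantile is at the center of the $\Lo$ component, and the remaining values are at distance at least $1/16$. Therefore $\PP(|\zeta|\le t)\le C(1+m/\epsilon)t\le Mt$.

Next, $\mu\ge\frac1{10}P_0+\frac45B$, with uniform types on the right. The $W_k$ component of any kernel has density at most $mT|W|/(4\epsilon)\le mTK$ with respect to $\un(W)$ with uniform types. All other components are at most $C(P_0+B)$. Therefore $P(\cdot\mid x)\le C(1+mTK)\mu\le\kappa\mu$.

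The null and the alternative are thus in $\Ccal$. Lemma~\ref{lem:types} and \eqref{eq:gap} give a risk $\gtrsim\Gamma$, which completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (i), use the alternative with an error in $q$, choosing its parameters as if $r^w=1$. It has $\wh w=w$ and $\wh\beta=\beta$, so it belongs to $\Ccal$ for every value of $r^w$. The score depends only on labels, so its mean is the same as under the null. That mean is $V^{\rm null}$, because $(\wh q,\wh\beta)$ is exact under the null. The claim is now \eqref{eq:gap}.

For (ii), run the same construction with all error bounds equal to one, so that $\Gamma=1$. The pair $(\wh q,\wh\beta)$ is exact in the null, and $\wh w$ is exact in the alternative. The operations in the proof of Lemma~\ref{lem:types} preserve both properties, so that proof gives a risk $\gtrsim1$. \qed

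\section{Proof for Function Approximation}\label{app:class}

We prove Theorem~\ref{thm:class}. Note that $\psi(Z;\wh w,\theta^\star)=V+\wh wg$. Define
\[
\ell_\theta(Z)=\psi(Z;\wh w,\theta)-\psi(Z;\wh w,\theta^\star)-\tfrac\omega2|(\theta-\theta^\star)(Z)|^2,\qquad E=\EE_n|(\wh\theta-\theta^\star)(Z)|^2 .
\]
For a lower bound on $\widetilde V_\omega$, take $\theta=\theta^\star$. For an upper bound, use $|\theta-\wh\theta|^2\ge\frac12|\theta-\theta^\star|^2-|\wh\theta-\theta^\star|^2$. We obtain
\begin{equation}\label{eq:sandwich}
-\omega E\le\widetilde V_\omega-V-\EE_n[\wh wg]\le\sup_{\theta\in\Theta}\EE_n\ell_\theta+\omega E .
\end{equation}
Markov's inequality gives $E=O_p(\bar e^2)$, so it remains to bound the supremum.

\paragraph{The mean.}
Apply Lemma~\ref{lem:bias} to the nuisances $(\wh w,\theta)$, and drop the nonnegative term $\int G$. With $t=\|\theta-\theta^\star\|_2$, this gives
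\begin{equation}\label{eq:drift}
\EE\ell_\theta\le r^wt-\omega t^2/2 .
\end{equation}

\paragraph{The fluctuation.}
Up to a nonrandom term, $\ell_\theta$ is the sum of $-\wh w(q_\theta-q)$, $\gamma\wh w(\beta_\theta-\beta)$, $\gamma\wh w(h(\zeta_\theta)-h(\zeta))$ and three squared terms, where $\zeta_\theta=q_\theta(S',\pi)-\beta_\theta(X)$. For fixed $Z$, each summand is a function of one linear combination of the coordinates of $(\theta-\theta^\star)(Z)$. That function vanishes at zero and has Lipschitz constant $\lesssim\omega$ on the relevant range.

The contraction inequality \cite[Theorem 4.12]{lt} states that composing with $L$-Lipschitz maps that vanish at zero multiplies an expected absolute Rademacher supremum by at most $2L$. Together with symmetrization and Assumption~\ref{asm:class}, it shows that
\[
\Psi(t):=\sup_{\|\theta-\theta^\star\|_2\le t}|(\EE_n-\EE)\ell_\theta|\qquad\text{satisfies}\qquad\EE\Psi(t)\le C\omega t\varrho_n\quad\text{for }t\ge\varrho_n,
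\]
where $C$ depends only on $\gamma,\bar\Lambda,\bar w$.

\paragraph{Peeling.}
Fix $L\ge4$, and let $t_j=2^jL(\varrho_n+r^w/\omega)$ for $j\ge0$. By Markov's inequality and a union bound, with probability at least $1-32C/L$ we have $\Psi(t_j)\le\omega t_j^2/16$ for all $j$. Work on this event, and let $t=\|\theta-\theta^\star\|_2$.

If $t_{j-1}<t\le t_j$ for some $j\ge1$, then \eqref{eq:drift} gives $\EE_n\ell_\theta\le r^wt-\omega t^2/4\le0$. If $t\le t_0$, it gives $\EE_n\ell_\theta\le(r^w)^2/(2\omega)+\omega t_0^2/16$. Hence
\[
\sup_{\theta\in\Theta}\EE_n\ell_\theta=O_p\big((r^w)^2/\omega+\omega\varrho_n^2\big).
\]
Substituting in \eqref{eq:sandwich} proves the stated expansion. Finally, if $r^w\to0$, then \eqref{eq:wL2} and $\EE[g\mid X]=0$ give $\EE_n[(\wh w-w)g]=o_p(n^{-1/2})$. The remaining claims follow. \qed

\end{document}
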